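# A Cube Root Law for the Gain Matrix of the $l_0$ RLS Algorithm on a Tapped Delay Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $l_0$ Recursive Least Squares (RLS) algorithm, a zero attractor of strength $\kappa$ and range $1/\beta$ is multiplied by the gain matrix $\mathbf P_n$. For white input of unit power, existing analyses replace $\mathbf P_n$ by $(1-\lambda)\mathbf I$, which makes the linearised recursion stable whenever $\kappa\beta^2<1$. We ask how large $\kappa\beta^2$ can be when the regressors come from a tapped delay line. We take i.i.d. sub-Gaussian input in steady state, and let the filter length $N\to\infty$ with $1/\log N\ll N(1-\lambda)\ll\sqrt{\log N}$. We prove that, in probability,
$$\frac{\|\mathbf P_n\|}{1-\lambda}=e^{(1+o(1))\Lambda},\qquad \Lambda=\Big(\frac{96}{\pi^2}\,N(1-\lambda)\log N\Big)^{1/3},$$
and we find the exact exponent of the upper tail. On a logarithmic scale the critical value of $\kappa\beta^2$ is therefore $e^{-\Lambda}$, which tends to zero. Below it, the cost is convex with high probability and the linearised recursion is almost surely exponentially stable. Above it, with high probability, the cost is nonconvex. If in addition the attraction acts on an unchanging set of all but $o(N)$ taps, the linearised recursion amplifies some perturbation by a factor doubly exponential in $\Lambda$ within one memory length.

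## I. Introduction

Echo paths and multipath channels often have long impulse responses with few significant taps. The $l_0$ LMS algorithm [3] exploits this by pulling small weights towards zero, and its performance is analysed in [5]. The $l_0$ RLS algorithm [4] uses the same attractor but multiplies it by the gain matrix $\mathbf P_n$. Conventional RLS applies $\mathbf P_n$ only to the current regressor. Here it acts on a vector determined by the weights, so its largest eigenvalue matters.

Mukhopadhyay, Das and Chakraborty [1] analyse $l_0$ RLS by replacing $\mathbf P_n$ with a deterministic matrix. They support this by a lemma on the spectral norm, and adopt an empirical condition for stability. In the companion paper [2], the same replacement gives the stability condition $\kappa\beta^2<P_x$, where $P_x$ is the input power. For independent regressors and fixed $N(1-\lambda)$, the limiting spectrum of the normalised correlation matrix is indeed bounded away from zero [6]. But the regressors of an FIR filter are shifts of one another.

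The closest results for shifted regressors concern a rectangular window. Djehiche, Mazhar and Rojas [7] show that the sample covariance is close to its mean when the window is much longer than $N\log N$. For Gaussian input and a window proportional to $N$, Onatski and Kargin [8] show that its least eigenvalue is $o(\exp(-b\log^{1/3}N))$ in probability for some $b>0$. In the other direction they obtain polynomial bounds, for circulant matrices only. We know of no corresponding result for exponential forgetting.

This paper gives matching bounds for exponential forgetting, with an explicit constant that does not depend on the input law. It then uses them to determine when the $l_0$ RLS cost is convex and how its recursion propagates perturbations. Testing the matrix on many modulated copies of one narrowband vector is an idea of [8]. The main additional ingredients are a frequency localisation of arbitrary vectors, a sharp extremal inequality for the log-modulus of a polynomial, and a monotonicity property of the recursion run backwards in time.

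## II. Preliminaries

The unknown system $\mathbf s\in\mathbb R^N$ has input $\mathbf x_n=[x(n),\dots,x(n-N+1)]^T$ and output $y_n=\mathbf s^T\mathbf x_n+\nu_n$, where the noise has bounded second moment. For a forgetting factor $0<\lambda<1$, the steady state correlation and gain matrices are
$$\boldsymbol\Phi_n=\sum_{m\ge0}\lambda^m\mathbf x_{n-m}\mathbf x_{n-m}^T=\lambda\boldsymbol\Phi_{n-1}+\mathbf x_n\mathbf x_n^T,\qquad \mathbf P_n=\boldsymbol\Phi_n^{-1}.\tag{1}$$
The $l_0$ RLS update is
$$\mathbf w_n=\mathbf w_{n-1}+\mathbf P_n\mathbf x_n(y_n-\mathbf w_{n-1}^T\mathbf x_n)+\kappa\mathbf P_n\mathbf g(\mathbf w_{n-1}).$$
The attractor acts coordinatewise, with $g(w)=\beta^2w-\beta\,\mathrm{sgn}(w)$ in the attraction range $|w|\le1/\beta$ and $g(w)=0$ elsewhere. The associated cost is
$$\mathcal E_n(\mathbf w)=\frac12\sum_{m\ge0}\lambda^m(y_{n-m}-\mathbf w^T\mathbf x_{n-m})^2+\frac{\kappa}{1-\lambda}\sum_kJ(w_k),\qquad J(w)=-\int_0^wg.$$

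The vector $\mathbf z_n=\boldsymbol\Phi_n(\mathbf w_n-\mathbf s)$ satisfies exactly
$$\mathbf z_{n+1}=\lambda\mathbf z_n+\mathbf x_{n+1}\nu_{n+1}+\kappa\,\mathbf g(\mathbf s+\mathbf P_n\mathbf z_n).$$
Away from the break points of $g$, the Jacobian of this step is
$$\mathbf A_n=\lambda\mathbf I+\alpha\,\boldsymbol\Pi_n\mathbf P_n,\qquad\alpha=\kappa\beta^2,$$
where $\boldsymbol\Pi_n$ projects onto the taps inside the attraction range. We call the system with these transition matrices the *linearised recursion*. Setting $\mathbf P_n=(1-\lambda)\mathbf I$ gives the condition $\alpha<1$ of [2].

## III. Modelling and assumptions

Write
$$\epsilon=1-\lambda,\qquad c=N\epsilon,\qquad\tau=c\log N,\qquad\Lambda=(96\tau/\pi^2)^{1/3}.$$
Limits are taken as $N\to\infty$, and $\|\cdot\|$ is the Euclidean or spectral norm. Our assumptions are as follows.

- **A.1** The samples $x(j)$, $j\in\mathbb Z$, are real and i.i.d., with a fixed sub-Gaussian law of mean zero and variance one.
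- **A.2** $\tau\to\infty$ and $c=o(\sqrt{\log N})$.
- **A.3** $K\ge0$ is an integer with $K=o(N)$. It bounds the number of taps outside the attraction range.

Some comments on their scope follow.

1) A.1 covers Gaussian and binary input, and does not make the regressors independent. For input power $P_x$, take $\alpha=\kappa\beta^2/P_x$. For large $N$ the matrix $\boldsymbol\Phi_n$ is almost surely invertible (see the start of Appendix C).

2) A.2 includes every fixed $c>0$. It implies
$$\Lambda\to\infty,\quad c=o(\Lambda),\quad\Lambda^2=o(\log N),\quad 1/c=o(\log N),\quad\epsilon=N^{-1+o(1)}.\tag{2}$$

3) The lower end of A.2 is explained by the next lemma. Put $\xi_j=x(-j)$. For a finite complex sequence $a=(a_j)_{j\ge0}$, define
$$Q(a)=\sum_{m\ge0}\lambda^m\Big|\sum_ja_j\xi_{m+j}\Big|^2 .$$
If $a$ has length $N$, then $Q(a)=a^*\boldsymbol\Phi_0a$.

**Lemma III.1.** *Assume A.1 and fix $p>0$. There is a constant $C$ such that, for $N\ge2$ and with probability at least $1-N^{-p}$, every $a$ of length at most $2N$ satisfies*
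$$\Big|\epsilon Q(a)-\sum_j\lambda^{-j}|a_j|^2\Big|\le C(\sqrt\tau+\tau)\sum_j\lambda^{-j}|a_j|^2 .$$

*Proof.* See Appendix A. ∎

So if $\tau\to0$, then $\|\mathbf P_n/\epsilon-\mathbf I\|=O_P(\sqrt\tau)$, and the deterministic approximation is valid.

4) The upper end of A.2 is also needed. Let $m=\lfloor N/2\rfloor$. On the orthogonal complement of the latest $m$ regressors, $\boldsymbol\Phi_0$ agrees with $\lambda^m\boldsymbol\Phi_{-m}$. Hence the least eigenvalue of $\epsilon\boldsymbol\Phi_0$ is at most $2\lambda^m\epsilon\,\mathrm{tr}\,\boldsymbol\Phi_{-m}/N$, which has mean $2\lambda^m$. Thus $\log(\|\mathbf P_0\|/\epsilon)\ge c/2-O_P(1)$, and this is much larger than $\Lambda$ when $c\gg\sqrt{\log N}$.

## IV. Performance analysis

### A. Gain matrix analysis

For a set $Z$ of taps, let $(\mathbf P_n)_{ZZ}$ be the corresponding principal submatrix. Define
$$\Gamma_n^{(K)}=\frac1\epsilon\min_{|Z|\ge N-K}\|(\mathbf P_n)_{ZZ}\|,\qquad\Gamma_n=\Gamma_n^{(0)}=\frac{\|\mathbf P_n\|}{\epsilon}.$$
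Their laws do not depend on $n$.

**Theorem IV.1.** *Under A.1–A.3, $\Lambda^{-1}\log\Gamma_n^{(K)}\to1$ in probability. Moreover, for every fixed $t>1$,*
$$\Pr\big(\Gamma_n^{(K)}\ge e^{t\Lambda}\big)=N^{-I(t)+o(1)},\qquad I(t)=\min\{t^3-1,\ t^3/2\}.$$

*Proof.* See Appendix B. ∎

The exponents can be read as follows. A gain of $e^L$ arises when the input is unusually weak in a band of width about $L/N$ for about $L/\epsilon$ samples. This suppresses about $L^2/c$ degrees of freedom, each at a cost of order $L$ in log-probability. The exact total is $\pi^2L^3/(96c)$, and there are about $N$ bands to choose from. At frequencies $0$ and $\pi$ the cost is halved, which produces the second branch of $I$.

For example, $\epsilon=1/(N\sqrt{\log N})$ satisfies $N(1-\lambda)\to0$, yet the least eigenvalue of $\epsilon\boldsymbol\Phi_n$ tends to zero in probability. So the identity in [1, Lemma III.1] cannot hold in spectral norm for a delay line. The calculation there gives the norm of the mean squared error matrix, rather than the mean of its norm.

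**Corollary IV.1.** *Assume A.1 and A.2, and let $\alpha=e^{-(t+o(1))\Lambda}$ with $t$ fixed. If $t<1$, then $\mathcal E_n$ is nonconvex with probability tending to one. If $t>1$, it is nonconvex with probability $N^{-I(t)+o(1)}$.*

*Proof.* The function $J$ is the minimax concave penalty of [9], and the usual convexity criterion applies. Indeed, $J(w)+\beta^2w^2/2$ is convex, and on $(0,1/\beta)^N$ the Hessian of $\mathcal E_n$ is $\boldsymbol\Phi_n-(\alpha/\epsilon)\mathbf I$. So $\mathcal E_n$ is convex exactly when $\alpha\Gamma_n\le1$. Apply Theorem IV.1 and the continuity of $I$. ∎

### B. Perturbation analysis

A product of matrices with large norms need not have a large norm, because the expanding directions can rotate. Exponential forgetting limits this effect.

**Lemma IV.1.** *If $\boldsymbol\Pi_1=\dots=\boldsymbol\Pi_n$ is the projection onto a nonempty set $Z$, then*
$$\|\mathbf A_n\cdots\mathbf A_1\|\ge\prod_{j=0}^{n-1}\big(\lambda+\alpha\lambda^j\|(\mathbf P_n)_{ZZ}\|\big).$$

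*Proof.* The subspace $\mathbb R^Z$ is invariant, and $\mathbf A_m$ acts on it as $\mathbf C_m=\lambda\mathbf I+\alpha\mathbf R_m$, where $\mathbf R_m=(\mathbf P_m)_{ZZ}$. By (1), $\mathbf R_{m-1}\succeq\lambda\mathbf R_m$.

Let $\mathbf v_n$ be a top unit eigenvector of $\mathbf R_n$. Put $\mathbf v_{m-1}=\mathbf C_m\mathbf v_m$ and $\varrho_m=\mathbf v_m^T\mathbf R_m\mathbf v_m/\|\mathbf v_m\|^2$. Since $\mathbf C_m^2$ is an increasing function of $\mathbf R_m$, Chebyshev's sum inequality in an eigenbasis gives
$$\mathbf v_{m-1}^T\mathbf R_m\mathbf v_{m-1}\ge\varrho_m\|\mathbf v_{m-1}\|^2.$$
Hence $\varrho_{m-1}\ge\lambda\varrho_m$. Also $\|\mathbf v_{m-1}\|\ge(\lambda+\alpha\varrho_m)\|\mathbf v_m\|$ by Cauchy–Schwarz. Multiply these bounds and use $\mathbf v_0=(\mathbf C_n\cdots\mathbf C_1)^T\mathbf v_n$. ∎

**Theorem IV.2.** *Assume A.1–A.3, and let $\alpha=e^{-(t+o(1))\Lambda}$ with $t$ fixed.*

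*(i) If $t>1$, then for large $N$, almost surely and for every sequence of coordinate projections $\boldsymbol\Pi_n$,*
$$\limsup_{n\to\infty}\frac1n\log\|\mathbf A_n\cdots\mathbf A_1\|\le-(1-o(1))(1-\lambda).$$

*(ii) If $t<1$, let $n_0=\lceil1/\epsilon\rceil$ and let $\boldsymbol\Pi_1=\dots=\boldsymbol\Pi_{n_0}$ project onto $Z$. Then, in probability and uniformly over all $Z$ with $|Z|\ge N-K$,*
$$\|\mathbf A_{n_0}\cdots\mathbf A_1\|=\exp\big(e^{(1-t+o(1))\Lambda}\big).$$

*Proof.* See Appendix C. ∎

Any fixed $\alpha>0$, however small, corresponds to $t=0$. If $N(1-\lambda)$ is also fixed, the amplification in (ii) exceeds every power of $N$. The deterministic approximation predicts contraction for all $\alpha<1$.

## V. Conclusion

For a long filter on a white sub-Gaussian delay line, in the range A.2, the normalised gain of RLS is $e^{(1+o(1))\Lambda}$. On a logarithmic scale, $\kappa\beta^2=e^{-\Lambda}$ separates a convex cost and a stable linearisation from a nonconvex cost and doubly exponential transient amplification.

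These results are asymptotic, and no simulations are reported. They do not imply a large mean square deviation, since the sign term and the finite range of $g$ can confine the nonlinear trajectory. We have not determined the sign of the long-run Lyapunov exponent for $t<1$, or the limiting gain when $\tau$ or $c/\sqrt{\log N}$ tends to a positive constant.

## Appendix A: Proof of Lemma III.1

In the appendices, constants may depend on the input law and on the fixed parameters $p,t,t',\eta$. Integrals of periodic functions are over $[-\pi,\pi]$, and frequency distances are measured on the circle. Statements about infinite quadratic forms and determinants follow from their finite versions by truncation.

We adapt the symbol argument of [14] and [7]. The Hanson–Wright inequality [10] states that
$$|\xi^TB\xi-\mathrm{tr}B|\le C(\sqrt y\,\|B\|_F+y\|B\|)$$
with probability at least $1-2e^{-y}$.

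Put $a_j'=\lambda^{-j/2}a_j$ and $\zeta_l=\lambda^{l/2}\xi_l1_{l\ge0}$, so that $Q(a)=\sum_{m\ge0}|\sum_ja'_j\zeta_{m+j}|^2$. Extending the sum to all $m\in\mathbb Z$ gives
$$\frac1{2\pi}\int\Big|\sum_ja_j'e^{ij\omega}\Big|^2S(\omega)\,d\omega,\qquad S(\omega)=\sum_{|l-l'|<2N}\zeta_l\zeta_{l'}\cos((l-l')\omega).$$
For fixed $\omega$, $\epsilon S(\omega)$ is a quadratic form in $\xi$ with mean one. Its matrix has spectral norm at most $4c$ and squared Frobenius norm at most $4c$.

By Bernstein's inequality, a trigonometric polynomial of degree below $2N$ is bounded by twice its largest modulus on $16N$ equally spaced points. A union bound gives $\sup|\epsilon S-1|\le C(\sqrt\tau+\tau)$, except with probability $N^{-p}/2$.

The added terms $m<0$ sum to at most $\|a'\|^2\sup_\omega|\sum_{l<2N}\zeta_le^{il\omega}|^2$. By the sub-Gaussian tail bound on the same grid, this supremum is at most $CN\log N$, except with probability $N^{-p}/2$. Multiplying by $\epsilon$ completes the proof. ∎

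## Appendix B: Proof of Theorem IV.1

Write $\hat a(\omega)=\sum_ja_je^{ij\omega}$ and $a^\theta_j=a_je^{ij\theta}$. Let $X_a$ have entries $\lambda^{m/2}a_{l-m}$ for $m,l\ge0$, and put
$$H_a=X_a^*X_a,\qquad B_a=\tfrac12(H_a+H_{\bar a}),\qquad\Delta(a)=\log\det(I+H_a).$$
Then $Q(a)=\xi^TB_a\xi$. The matrix $B_a$ has diagonal entries at most $\|a\|^2$ and trace $\|a\|^2/\epsilon$.

Let $T(f)$ be the Toeplitz matrix with entries $\frac1{2\pi}\int fe^{i(m-m')\omega}$, and let $T_w(f)$ be its $w\times w$ section. Then
$$(X_aX_b^*)_{m,m'}=\lambda^{(m+m')/2}\,T(\hat a\overline{\hat b})_{m,m'}.\tag{3}$$
In particular, $\Delta(a^\theta)=\Delta(a)$.

We use two theorems of Szegő [11, Chapters 2 and 6]. For continuous real $f$ with Fourier coefficients $f_k$,
$$z^*T(e^f)z\ge|z_0|^2e^{f_0}\qquad(z\in\ell^2),\tag{4}$$
$$\log\det T_w(e^f)\le wf_0+[f]^2,\qquad[f]^2:=\sum_{k\ge1}k|f_k|^2.\tag{5}$$
The second is the strong Szegő theorem, together with the fact that $\log\det T_w(e^f)-wf_0$ is nondecreasing in $w$.

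### 1. Reducing to Gaussian input

**Lemma B.1.** *Fix $p>0$. Uniformly over real $B\succeq0$ with $\sup_jB_{jj}\le N^{-0.9}$ and $\mathrm{tr}B\le N^{0.1}$,*
$$\mathbb Ee^{-\xi^TB\xi}+N^{-p}=(1+o(1))\big(\det(I+2B)^{-1/2}+N^{-p}\big).$$

*Proof.* We use Lindeberg replacement [13], keeping track of relative errors. Fix every variable except the $j$th, which we call $y$. Let $q(y)$ be the quadratic form and $f(y)=e^{-q(y)}+N^{-p}$.

We have $|q'|\le2\sqrt{B_{jj}q}$ and $q''=2B_{jj}$. Put $\delta_j=\sqrt{B_{jj}\log N}$. For $k=1,3$,
$$|f^{(k)}|\le CB_{jj}^{k/2}(1+q)^{k/2}e^{-q}\le C\delta_j^kf,$$
as one sees by separating $q\le2p\log N$ from $q>2p\log N$.

The case $k=1$ gives $e^{-|y|}\le f(y)/f(0)\le e^{|y|}$ for large $N$. So the remainder in the second order Taylor expansion at zero is at most $C\delta_j^3|y|^3e^{|y|}f(0)$, while $\mathbb Ef\ge f(0)/C$. Replacing $\xi_j$ by a standard Gaussian therefore changes the expectation by a factor $1+O(\delta_j^3)$.

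Finally, $\sum_j\delta_j^3\le N^{-0.35}\log^{3/2}N\to0$, and for Gaussian $\xi$ we have $\mathbb Ee^{-\xi^TB\xi}=\det(I+2B)^{-1/2}$. ∎

By (2), the hypotheses hold with room to spare for $B_a$ whenever $\|a\|^2=N^{-1+o(1)}$.

### 2. Evaluating the extremal profile

Define, on the real line,
$$F(x)=\frac12+\frac{1-x^2}{4x}\log\Big|\frac{1+x}{1-x}\Big|,\qquad\psi(x)=1_{|x|\le1}-\frac{1_{|x|>1}}{x^2},$$
$$G(x)=\Big(\log\frac1{|x|}-\frac{1-x^2}2\Big)1_{|x|<1}.$$
The function $F$, extended by continuity, is known in physics as the Lindhard function. For $|x|\le1$ it equals $1-\sum_{k\ge1}x^{2k}/(4k^2-1)$, and $F(1/x)=1-F(x)$. Thus $F(0)=1$ and $0<F\le\min(1,x^{-2})$. Also $G\ge0$ and $\int_{\mathbb R}G=4/3$.

Direct integration, substituting $y\mapsto1/y$ on $|y|>1$, gives $\int_{\mathbb R}\log|x-y|\,\psi(y)\,dy=-4F(x)$. So $F'$ is $-\pi/4$ times the Hilbert transform of $\psi$. With $\tilde f(k)=\int_{\mathbb R}fe^{-ikx}dx$, this reads $|k|\tilde F=\frac\pi4\tilde\psi$.

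Next, $\int_{\mathbb R}\psi=0$, $G''=1+x^{-2}$ on $0<|x|<1$, and $G(\pm1)=G'(\pm1)=0$. Two integrations by parts give
$$\tilde\psi(k)=\pi|k|-\int_{-1}^1(1+x^{-2})(1-\cos kx)\,dx=\pi|k|-k^2\tilde G(k).$$
Hence $\tilde F=\frac{\pi^2}4-\frac\pi4|k|\tilde G$. Plancherel's theorem now yields
$$\int_{\mathbb R}F^2=\frac{\pi^2}4F(0)-\frac{\pi^2}{16}\int_{\mathbb R}G\psi=\frac{\pi^2}6.$$

Let $F_r(\omega)=\sum_{j\in\mathbb Z}F((\omega+2\pi j)/r)$, and define $\psi_r,G_r$ in the same way. Let $\mathcal D$ multiply the $k$th Fourier coefficient by $|k|$. The identities above give, for smooth periodic $v$,
$$\mathcal DF_r=\frac\pi{4r}\psi_r,\qquad\int vF_r=\frac{\pi^2r}4v(0)-\frac{\pi r}4\int G_r\,\mathcal Dv.\tag{6}$$
As $r\to0$ we have $-2\le\psi_r\le1$ and, for $|\omega|\le\pi$,
$$F_r(\omega)=F(\omega/r)+O(r^2)\le C\min(1,r^2/\omega^2),\qquad\int F_r^2\sim\frac{\pi^2r}6.\tag{7}$$

**Lemma B.2.** *Let $a$ have length at most $M$, let $v=\log(1+|\hat a|^2)$, and suppose $r=\pi L/(4M)\to0$, where $L>0$. If $v(\omega_0)\ge L$ for some $\omega_0$, then*
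$$\int v^2\ge(1-o(1))\frac{\pi^3L^3}{24M}.$$
*The bound doubles if $v\ge L$ at two points whose distance, divided by $r$, tends to infinity.*

*Proof.* By the Fejér–Riesz theorem, $v$ is a constant plus fewer than $M$ terms $\log|1-z|^2$, where $z=\zeta e^{i\omega}$ and $|\zeta|<1$. Applying $\mathcal D$ to one such term gives $1-\mathrm{Re}\frac{1+z}{1-z}\le1$. So $\mathcal Dv\le M$, and (6) gives
$$\int v\,F_r(\cdot-\omega_0)\ge\frac{\pi^2rL}4-\frac{\pi r^2M}3=\frac{\pi^2rL}6.$$
Apply Cauchy–Schwarz and (7). For two points, test against the sum of the two translates of $F_r$, whose inner product is $o(r)$ by (7). ∎

### 3. Evaluating $\Delta(a)$

Put $\epsilon'=\log(1/\lambda)\sim\epsilon$.

**Lemma B.3.** *For every finite $a$, $\ \Delta(a)\ge\frac1{4\pi\epsilon'}\int\log^2(1+|\hat a|^2)$.*

*Proof.* Let $U=I+X_aX_a^*$, and let $U_m$ be its principal submatrix on the indices $\ge m$. By the Schur complement formula, $\det U_m/\det U_{m+1}$ is the minimum of $z^*U_mz$ subject to $z_m=1$. Put $z'_j=\lambda^{j/2}z_{m+j}$. By (3) and (4),
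$$z^*U_mz\ge z'^*T(1+\lambda^m|\hat a|^2)z'\ge\exp\Big(\frac1{2\pi}\int\log(1+\lambda^m|\hat a|^2)\Big).$$
With $v=\log(1+|\hat a|^2)$, the integrand is at least $(v-m\epsilon')_+$. Take logarithms, sum over $m$, and use $\sum_{m\ge0}(v-m\epsilon')_+\ge v^2/(2\epsilon')$. ∎

The next lemma shows that these two bounds can nearly be attained together. A *boxcar of length $\ell$* has $\ell$ entries equal to $1/\ell$. Its transform has modulus at most $\min(1,\pi/(\ell|\omega|))$.

**Lemma B.4.** *Fix $t'>0$ and $0<\eta<1/10$, and put $L=t'\Lambda$. For large $N$ there is a real $a$ of length $N$ such that*
$$|\hat a(0)|\ge e^{L/2}/C,\qquad|\hat a(\omega)|\le Ce^{L/2}\min(1,(N\omega)^{-2})\quad(|\omega|\le\pi),\tag{8}$$
$$\Delta(a)\le(1+o(1))\frac{t'^3}{1-3\eta}\log N.\tag{9}$$

*Proof.* Put $r=\pi L/(4(1-3\eta)N)$, $u=LF_r$ and $d=\lfloor(1-2\eta)N\rfloor$. Then $u(0)\ge L$, $0\le u\le L+1$, and $\int u=O(L^2/N)$.

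*Construction.* By (6), $\mathcal Du=(1-3\eta)N\psi_r$. So the even measure $\mu=(d-\mathcal Du)\,d\omega/2\pi$ has mass $d$ and density comparable to $N$. Expanding the logarithm in a Fourier series shows that
$$\int\log|e^{i\omega}-e^{iy}|^2\,d\mu(y)=u(\omega)-\frac1{2\pi}\int u.$$

We discretise $\mu$ by the barycentre method [12]. Cut $[0,2\pi]$ into $d$ consecutive intervals of mass one. Their lengths are comparable to $1/N$. Let $y_j$ be their barycentres and put $\phi(z)=\prod_j(z-e^{iy_j})$. By symmetry, $\phi$ has real coefficients.

Compare $\log|e^{i\omega}-e^{iy_j}|^2$ with the integral over the $j$th interval.

- If the interval is at distance $\delta\ge1/N$ from $\omega$, the linear Taylor term cancels and the difference is $O((N\delta)^{-2})$. These differences sum to $O(1)$.
- For each of the $O(1)$ other intervals, the integral is $-2\log N+O(1)$ and the point value is at most $-2\log N+O(1)$. At $\omega=0$ the matching lower bound also holds, because each barycentre is at distance at least $1/(CN)$ from the endpoints of its interval.

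After rescaling $\phi$, we obtain $|\phi(e^{i\omega})|^2\le e^{u(\omega)}$ and $|\phi(1)|^2\ge e^L/C$. Let $a$ be its coefficient sequence convolved with two boxcars of length $\lfloor\eta N\rfloor$, padded to length $N$. Then (8) holds and $|\hat a|^2\le e^u\min(1,C(N\omega)^{-4})$. Since $u\le C$ for $|\omega|\ge r\sqrt L$,
$$\int\min(1,|\hat a|^2)=O(L^{3/2}/N).\tag{10}$$

*The determinant.* Put $w=\lceil\sqrt{(1+c)L}/\epsilon'\rceil$ and $h=w\epsilon'$. By (2), $h\to\infty$, $h=o(L)$ and $c=o(h)$. Apply Fischer's determinant inequality to consecutive blocks of size $w$ in $I+X_aX_a^*$, and bound the weights in each block by the largest one. This gives
$$\Delta(a)\le\sum_{j\ge0}\log\det T_w(1+e^{-jh}|\hat a|^2).$$

Let $u^{(j)}=(u-jh)_+$ and $f^{(j)}=\min(1,e^{-jh}|\hat a|^2)$. The $j$th symbol is at most $e^{u^{(j)}}+f^{(j)}$. Since $T_w(e^{u^{(j)}})\succeq I$, adding $T_w(f^{(j)})$ increases the log-determinant by at most $\mathrm{tr}\,T_w(f^{(j)})$. By (5),
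$$\Delta(a)\le\sum_{j\ge0}\Big(\frac w{2\pi}\int u^{(j)}+[u^{(j)}]^2+\frac w{2\pi}\int f^{(j)}\Big).$$

We bound the three sums separately.

- First, $\sum_ju^{(j)}\le u^2/(2h)+u$.
- Only $O(L/h)$ of the $u^{(j)}$ are nonzero. The quantity $[f]^2$ is a constant multiple of $\iint|f(\omega)-f(\omega')|^2/\sin^2\frac{\omega-\omega'}2$. Hence $[u^{(j)}]^2\le[u]^2=\frac1{4\pi}\int u\,\mathcal Du=O(L^2)$.
- Finally, $\sum_jf^{(j)}\le C(L/h)\min(1,|\hat a|^2)$, to which (10) applies.

Therefore
$$\Delta(a)\le\frac1{4\pi\epsilon'}\int u^2+O\Big(\frac{hL^2}c+\frac{L^3}h+\frac{L^{5/2}}c\Big).$$
The error is $o(L^3/c)$. By (7), the main term is asymptotic to $\pi^2L^3/(96c(1-3\eta))$. Since $\pi^2\Lambda^3/(96c)=\log N$, this is (9). ∎

### 4. Bounding the probability from above

Fix $t>1$, $0<\eta<1/10$ and $p>t^3$. Put $L=t\Lambda$ and $M=\lfloor(1+\eta)N\rfloor$. If $\Gamma_0\ge e^L$, there is a unit vector $a$ of length $N$ with $\epsilon Q(a)\le e^{-L}$.

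*Localisation.* Let $q=\lceil2L\rceil$, $\ell=\lfloor\eta N/q\rfloor$ and $\rho=e\pi/\ell$. Let $b$ be the convolution of $q$ boxcars of length $\ell$. Its entries sum to one, so $\|b\|^2\ge1/(q\ell)$. For large $N$,
$$\frac1{2\pi}\int_{|\omega|>\rho}|\hat b|^2\le\frac{e^{-2(q-1)}}\ell\le e^{-2L}\|b\|^2.\tag{11}$$

Let $\omega_k=2\pi k/M$, and let $\mathcal J_\theta$ consist of the frequencies within $\rho$ of $\theta$ or $-\theta$. For $f\in\mathbb C^M$, put
$$E_\theta(f)=\frac1M\sum_{\omega_k\notin\mathcal J_\theta}|\hat f(\omega_k)|^2.$$

The convolution $f_\theta=a*b^\theta$ is nonzero and has length at most $M$. Delaying $a$ by $j$ places multiplies $Q$ by at most $\lambda^{-j}$. Average over uniform $\theta$, using orthogonality of the characters for the first two relations and (11) for the third:
$$\mathbb E_\theta\|f_\theta\|^2=\|b\|^2,\qquad\mathbb E_\theta\,\epsilon Q(f_\theta)\le\lambda^{-N}e^{-L}\|b\|^2,\qquad\mathbb E_\theta E_\theta(f_\theta)\le e^{-2L}\|b\|^2.$$
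Set $\delta=2\lambda^{-N}e^{-L}=e^{-L+o(L)}$. For some $\theta$, the form
$$\epsilon Q(f)/\delta+\tfrac12e^{2L}E_\theta(f)-\|f\|^2$$
is nonpositive at $f_\theta$. This form is real symmetric, because $\mathcal J_\theta=-\mathcal J_\theta$. Passing to the real or imaginary part and normalising gives a real unit vector $f$ with
$$\epsilon Q(f)\le\delta,\qquad E_\theta(f)\le2e^{-2L}.$$

*A small net.* Let $V_\theta\subset\mathbb R^M$ be the kernel of $E_\theta$. It has dimension $O(L)$, and $E_\theta(f)=\mathrm{dist}(f,V_\theta)^2$.

The space changes only when $\theta\pm\rho$ meets the grid, so there are $O(N)$ such spaces. Call a space *exceptional* if it arises from a $\theta$ within $N^{\eta-1}$ of $0$ or $\pi$. There are $O(N^\eta)$ exceptional spaces.

Choose a deterministic $e^{-L}$-net of the unit sphere of each space, of size $e^{O(L^2)}=N^{o(1)}$. Some net point $f'$ is within $4e^{-L}$ of $f$. On the event of Lemma III.1, relations (2) give
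$$\sqrt{\epsilon Q(f')}\le\sqrt\delta+Ce^{-L}\lambda^{-N}\sqrt{1+\tau}\le2\sqrt\delta.$$

*One net point.* Fix a net point $f'\in V_\theta$ and put $a'=f'/\sqrt{N\delta}$. Then $\|a'\|^2=N^{-1+o(1)}$, and the last inequality becomes $Q(a')\le4/c$. Markov's inequality, Lemma B.1 and (2) give
$$\Pr\big(Q(a')\le4/c\big)\le e^{2/c}\,\mathbb Ee^{-Q(a')/2}\le N^{o(1)}\big(e^{-\Delta(a')/2}+N^{-p}\big).$$

The sum $\sum_k|\widehat{a'}(\omega_k)|^2$ is at least $1/\delta$ and has $O(L)$ nonzero terms. Since $a'$ is real, $|\widehat{a'}(\pm\omega)|^2\ge e^{L-o(L)}$ for some $\omega\in\mathcal J_\theta$. Lemmas B.2 and B.3 give
$$\Delta(a')\ge(1-o(1))\frac{t^3}{1+\eta}\log N.$$
In a nonexceptional space the points $\pm\omega$ are at least $N^{\eta-1}$ apart, so this bound doubles. These estimates are uniform over the nets. A union bound yields
$$\Pr(\Gamma_0\ge e^{t\Lambda})\le N^{o(1)}\Big(N^{1-\frac{t^3}{1+\eta}}+N^{\eta-\frac{t^3}{2(1+\eta)}}+N^{1-p}\Big).\tag{12}$$

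### 5. Bounding the probability from below

Fix $t'>t>0$ and $0<\eta<1/10$. Take $a$ from Lemma B.4, so that now $L=t'\Lambda$. Put $\sigma=t'^3/(1-4\eta)$ and fix $p>2\sigma$.

By (8), $|a_j|\le Ce^{L/2}/N$ and $\|a\|^2\ge e^L/(CN)$. Thus $\|a\|^2=N^{-1+o(1)}$. Since $K=o(N)$, also $\|a_Z\|^2\ge e^L/(CN)$ for every $Z$ with $|Z|\ge N-K$.

Any $f\in\mathbb C^N$ satisfies $\|f_Z\|^2\le\|(\mathbf P_0)_{ZZ}\|Q(f)$. Since $\tau=O(\Lambda^3)$, for large $N$ we have
$$Q(a^\theta)\le2\sigma\log N\ \text{ for some }\theta\quad\Longrightarrow\quad\Gamma_0^{(K)}\ge\frac{e^L}{C\tau}\ge e^{t\Lambda}.\tag{13}$$

*Frequency zero.* As $a$ is real, Lemma B.1 and (9) give $\mathbb Ee^{-Q(a)/2}\ge N^{-\sigma/2}$. Hence
$$\Pr\big(Q(a)\le2\sigma\log N\big)\ge N^{-\sigma/2}-N^{-\sigma}.\tag{14}$$

*Other frequencies.* For trace class $U,V\succeq0$,
$$1-\mathrm{tr}(UV)\le\frac{\det(I+U+V)}{\det(I+U)\det(I+V)}\le1.\tag{15}$$
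Indeed, the ratio equals $\det(I-U'V')$, where $U'=U(I+U)^{-1}$ and $V'=V(I+V)^{-1}$. The eigenvalues of $U'V'$ lie in $[0,1)$ and sum to at most $\mathrm{tr}(UV)$.

Let $R=\lceil N^{1-\eta}\rceil$ and $\theta_k=\frac\pi4+\frac{\pi k}{2R}$ for $1\le k\le R$. Write $Q_k=Q(a^{\theta_k})=\xi^TB_k\xi$, where $2B_k=H_{a^{\theta_k}}+H_{a^{-\theta_k}}$. By (15), $\det(I+2B_k)\le e^{2\Delta(a)}$. So Lemma B.1 and (9) give
$$m_k:=\mathbb Ee^{-Q_k}=(1+o(1))\det(I+2B_k)^{-1/2}\ge N^{-\sigma}.$$

If $\theta,\theta'$ are at least $\pi/(2R)$ apart, then (3), Parseval's identity and (8) give
$$\mathrm{tr}(H_{a^\theta}H_{a^{\theta'}})\le\frac1{2\pi\epsilon}\int|\hat a(\omega+\theta)|^2|\hat a(\omega+\theta')|^2\,d\omega\le\frac{Ce^{2L}}c\Big(\frac RN\Big)^4\to0.$$
By (15) and Lemma B.1, it follows that $\mathbb Ee^{-Q_k-Q_l}\le(1+o(1))m_km_l$, uniformly for $k\ne l$.

Let $W=R^{-1}\sum_ke^{-Q_k}/m_k$. Since $\mathbb Ee^{-2Q_k}\le m_k$,
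$$\mathbb EW=1,\qquad\mathbb EW^2\le1+o(1)+N^{\sigma-1+\eta}.\tag{16}$$
If $W\ge1/2$, then some $Q_k\le\sigma\log N+\log2$, and (13) applies.

### 6. Completing the proof

For $0<t<1$, choose $t'$ and $\eta$ so that $\sigma<1-\eta$. Chebyshev's inequality and (16) give $\Pr(\Gamma_0^{(K)}\ge e^{t\Lambda})\to1$.

For $t>1$, the Paley–Zygmund inequality and (16) give $\Pr(W\ge1/2)\ge N^{1-\sigma-\eta}/C$. Combine this with (13) and (14), and let $t'\downarrow t$ and $\eta\downarrow0$. This proves the lower bound $N^{-I(t)+o(1)}$.

Since $\Gamma_0^{(K)}\le\Gamma_0$, letting $\eta\downarrow0$ in (12) gives the matching upper bound. As $I(t)>0$ for $t>1$, convergence in probability follows. ∎

## Appendix C: Proof of Theorem IV.2

We first record a crude bound that uses only A.1. The vectors $\mathbf x_0,\mathbf x_{-N},\mathbf x_{-2N},\dots$ are independent. Split them into batches of $N^3$. The sample covariance of a batch has mean squared Frobenius distance $O(1/N)$ from $\mathbf I$. So for large $N$, the outer products in a batch sum to a matrix $\succeq\mathbf I$ with probability at least $1/2$.

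If $m_*$ is the index of the first such batch, then $\boldsymbol\Phi_0\succeq\lambda^{m_*N^4}\mathbf I$, and $m_*$ has a geometric tail. Thus $\boldsymbol\Phi_0$ is almost surely invertible. Under A.2 we also get
$$\mathbb E\log^2(1+\Gamma_0)\le CN^8.\tag{17}$$

*Part (i).* For every projection, $\|\mathbf A_n\|\le\lambda(1+2\alpha\epsilon\Gamma_n)$. The sequence $\Gamma_n$ is stationary and ergodic. By Birkhoff's theorem, the limit superior in (i) is almost surely at most
$$\log\lambda+\mathbb E\log(1+2\alpha\epsilon\Gamma_0).$$
Fix $1<t_1<\min(t,3)$ and split the expectation into three parts.

- The event $\Gamma_0\le e^{t_1\Lambda}$ contributes at most $2\alpha\epsilon e^{t_1\Lambda}=o(\epsilon)$.
- The event $e^{t_1\Lambda}<\Gamma_0\le e^{3\Lambda}$ contributes at most $2\epsilon e^{3\Lambda}N^{-I(t_1)+o(1)}=o(\epsilon)$, by Theorem IV.1 and (2).
- The remaining event contributes at most $N^{4-I(3)/2+o(1)}=o(\epsilon)$, by Cauchy–Schwarz, (17) and $I(3)=27/2$.

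Since $\log\lambda\le-\epsilon$, part (i) follows.

*Part (ii).* For large $N$ we have $\lambda^{n_0}\ge1/3$. By (1), $\|\mathbf P_n\|\le3\|\mathbf P_0\|$ for $1\le n\le n_0$. Hence
$$\log\|\mathbf A_{n_0}\cdots\mathbf A_1\|\le6\alpha\Gamma_0.$$
With probability tending to one, $\alpha\epsilon\Gamma_{n_0}^{(K)}\le1$. On this event Lemma IV.1 gives, for every admissible $Z$,
$$\log\|\mathbf A_{n_0}\cdots\mathbf A_1\|\ge n_0\log\lambda+n_0\log\Big(1+\frac{\alpha\epsilon\Gamma_{n_0}^{(K)}}3\Big)\ge\frac{\alpha\Gamma_{n_0}^{(K)}}6-2.$$
Neither bound depends on $Z$. Since $t<1$, Theorem IV.1 shows that both equal $e^{(1-t+o(1))\Lambda}$ in probability. ∎
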